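# Beyond coefficient strengthening: Replacing several constraints of a mixed integer program at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen and Pochet proved that, when no coefficient of a formulation can be strengthened relative to a polyhedral relaxation $R$, no single constraint can be exchanged for a strictly dominating inequality valid for $R$. We determine what happens when $t$ constraints of such a formulation are exchanged for $t$ valid inequalities simultaneously. For $t=2$ the same hypothesis excludes every improvement, and for $t\ge 3$ it does not. For $t\le 4$ and rational data, an improvement can be found or ruled out in polynomial time, given the inequalities of $R$ or an optimization oracle and a bound on their encoding length. For every fixed $t\ge5$ the problem is NP-complete when $R$ is given by inequalities, even if $R$ is the integer hull. We also show that, starting from $m$ inequalities, any sequence of maximal strengthenings and inclusion-minimal exchanges stops within $m(\dim R+2)$ steps, provided exchanges are made only when no strengthening is possible.

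**Keywords:** Mixed integer programming, Coefficient strengthening, Constraint replacement, Computational complexity

## 1 Introduction

A mixed integer linear program (MILP) can be written in many ways, and the time a solver needs depends heavily on how closely the LP relaxation fits the feasible solutions. Cutting planes improve the fit at the price of a larger linear program. It is therefore natural to ask how far a formulation can be tightened while its number of constraints stays the same.

Preprocessors do this by changing coefficients (see Bradley, Hammer and Wolsey [5] and Savelsbergh [19]), and some of their reductions draw on several rows (see Achterberg et al. [1] and Gemander et al. [9]). Andersen and Pochet [3, Theorem 1 and Corollary 1] gave a guarantee for coefficient strengthening. Once no coefficient can be strengthened relative to a relaxation $R$, no constraint can be exchanged for a better inequality that is valid for $R$. We call such a formulation *strengthened*. Their guarantee concerns one constraint at a time, and we know of no later extension to several constraints.

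In this paper, a formulation is called *$t$-optimal* if its LP relaxation cannot be shrunk by exchanging at most $t$ constraints for equally many valid inequalities. We characterize strengthened formulations by the way in which arbitrary sets of their constraints can be dominated (Theorem 1). The theorem of [3] is the case of one constraint and one new inequality. The characterization leads to an answer for every $t$.

| $t$ | Is a strengthened formulation $t$-optimal? |
|---|---|
| 1 | Always (Andersen and Pochet [3]) |
| 2 | Always (Corollary 1) |
| 3, 4 | Not always, but this can be decided in polynomial time (Theorem 3) |
| fixed $t\ge5$ | Deciding this is coNP-complete (Theorem 4) |

The last two rows assume rational data and an inequality description of $R$. Theorem 3 also holds in an oracle model, which covers the mixed integer hull. In addition, we bound the number of steps needed to reach a $t$-optimal formulation (Theorem 2).

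Our arguments are related to work on nonnegative matrix factorization. The preprocessing of Gillis [10] is the counterpart of coefficient strengthening in that setting. Incomparable zero patterns are a known necessary condition for a nonnegative matrix to be prime (Richman and Schneider [18]) and for a factorization to be unique or rigid (Laurberg et al. [13], Krone and Kubjas [12]). Finding a nested simplex or polytope is hard when its number of vertices may grow (Vavasis [21], Dobbins, Holmsen and Miltzow [8]). In contrast, the existence of a factorization of fixed inner dimension can be decided in polynomial time for an explicitly given matrix (Arora et al. [4]). These results do not settle our problem. Here the inner dimension $t$ is fixed, but the matrix has a column for each vertex and ray of $R$, and the factors must be affine functions.

The programs we study have the form

$$\min\{c^Tx:\ a_{i.}^Tx=b_i\ (i\in M^=),\quad a_{i.}^Tx\ge b_i\ (i\in M^\ge),\quad x_j\in\mathbb Z\ (j\in N_I)\}.$$

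As in [3], $P_I\neq\emptyset$ is the feasible set, $P$ is the feasible set of the LP relaxation, and $R$ is a polyhedron with $P_I\subseteq R\subseteq P$. We put $m:=|M^\ge|$ and write $A$ for the affine space defined by the equalities. Affine functions that agree on $A$ are identified, and an affine function is *valid* if it is nonnegative on $R$. The surplus of constraint $i\in M^\ge$ is $s_i(x):=a_{i.}^Tx-b_i$. We assume that no $s_i$ is identically zero on $A$, since such a constraint can be deleted. Data may be real except in statements about running time.

Section 2 relates coefficient strengthening to simultaneous replacement and bounds the number of steps. Section 3 treats the problem of finding a replacement. Two examples in Section 4 show the limits of the positive results. All proofs are collected in the appendix.

## 2 Theoretical foundation

We recall coefficient strengthening in Section 2.1 and introduce simultaneous replacement in Section 2.2. The two operations are compared in Section 2.3 and combined into a finite procedure in Section 2.4.

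### 2.1 Strengthened formulations and their certificates

The following property is called optimality relative to $R$ and sequential strengthening in [3].

**Definition 1** *The formulation is strengthened if, for all $\varepsilon>0$ and $k\in M^\ge$, the function $s_k-\varepsilon$ is not valid, and neither is $s_k-\varepsilon s_l$ for any $l\in M^\ge\setminus\{k\}$.*

A *certificate* for constraint $k$ is a point $v^k\in R$ with $s_k(v^k)=0$ and $s_l(v^k)>0$ for all $l\ne k$. The next lemma is essentially [3, Lemma 5].

**Lemma 1** *The formulation is strengthened if and only if every inequality constraint has a certificate. In that case every relative interior point of $\{x\in R:s_k(x)=0\}$ is a certificate for $k$.*

### 2.2 Simultaneous replacement relative to a polyhedral relaxation

Let $\emptyset\ne K\subseteq M^\ge$, and let $g=(g_1,\dots,g_q)$ be a system of valid functions. Exchanging the constraints in $K$ for $g\ge0$ gives

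$$P(K,g):=\{x\in A:\ g(x)\ge0,\ s_l(x)\ge0\text{ for }l\in M^\ge\setminus K\}.$$

We say that $g$ *dominates* $K$ if $P(K,g)\subseteq P$. Since $R\subseteq P(K,g)$, the exchange then preserves the mixed integer solutions.

**Definition 2** *The set $K$ is replaceable if $P(K,g)\subsetneq P$ for some system $g$ of $|K|$ valid functions. The formulation is $t$-optimal if no set of at most $t$ constraints is replaceable.*

Functions may be repeated, so the definition includes exchanges that reduce the number of constraints. Because $P(K,g)\ne\emptyset$, Farkas' lemma shows that $g$ dominates $K$ exactly when there are multipliers $W,u,\mu\ge0$ with

$$s_k=\sum_{j=1}^qW_{kj}\,g_j+\sum_{l\in M^\ge\setminus K}u_{kl}\,s_l+\mu_k,\qquad k\in K.\tag{1}$$

We write $S_k:=\{j:W_{kj}>0\}$ for the support of row $k$ of $W$, and $s_K$ for the column vector $(s_k)_{k\in K}$.

### 2.3 A relationship between simultaneous replacement and coefficient strengthening

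Definition 1 mentions at most two constraints at a time. It nevertheless restricts the multipliers of dominating systems of every size.

**Theorem 1** *The formulation is strengthened if and only if, for every $K$ and every valid system $g$, each nonnegative solution of (1) has the following properties.*

*(i) $u=0$ and $\mu=0$, so that $s_K=Wg$.*

*(ii) The sets $S_k$ are nonempty, and $S_l\not\subseteq S_k$ for distinct $k,l\in K$.*

For $|K|=q=1$ this says that the only valid functions dominating $s_k$ are its positive multiples, which is the main theorem of [3]. Larger sets give stronger conclusions from the same hypothesis.

**Corollary 1** *Assume the formulation is strengthened, with certificates $v^k$.*

*(i) The formulation is 2-optimal.*

*(ii) If $q$ valid functions dominate $K$, then $|K|\le\binom{q}{\lfloor q/2\rfloor}$.*

*(iii) Suppose the valid system $(g_k)_{k\in M^\ge}$ dominates $M^\ge$, and $g_k(v^l)>0$ whenever $k\neq l$. Then each $g_k$ is a positive multiple of $s_k$. In particular, no sufficiently small change of all coefficients together gives a tighter formulation containing $R$.*

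Part (ii) uses Sperner's theorem in the same way as the Boolean rank bound of de Caen, Gregory and Pullman [7]. Part (i) is best possible by Section 4.1.

To study larger sets, we describe replaceability by the matrix $W$ alone. A nonnegative square matrix is *monomial* if it has exactly one positive entry in each row and each column. A *replacement matrix* for $K$ is a nonnegative square matrix $W$ that is not monomial and satisfies $s_K=Wg$ for some valid system $g$.

**Lemma 2** *Assume the formulation is strengthened. If $s_K=Wg$ with $g$ valid and $W\ge0$ square, then $P(K,g)\subsetneq P$ if and only if $W$ is not monomial. Hence $K$ is replaceable if and only if it has a replacement matrix.*

A replaceable set is *minimal* if none of its proper subsets is replaceable.

**Lemma 3** *Assume the formulation is strengthened, and let $W$ be a replacement matrix for a minimal replaceable set $K$. Every row and every column of $W$ has at least two positive entries. Moreover, there is a bijection $\pi$ from rows to columns with $W_{k,\pi(k)}>0$ for all $k$.*

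### 2.4 The number of steps needed to reach a $t$-optimal formulation

Changing constraint $l$ changes $s_l$, so a coefficient on $s_l$ that was already optimal may have to be strengthened again. Termination therefore needs an argument. Fix $R$ and $t$, and consider the following steps.

(S1) If $s_l$ vanishes on $R$, move $l$ from $M^\ge$ to $M^=$.

(S2) Let $f$ be the constant $1$ or a surplus $s_l$ with $l\ne k$. If $w:=\sup\{w':s_k-w'f\text{ is valid}\}$ is positive and finite, replace $s_k$ by $s_k-wf$.

(S3) If neither (S1) nor (S2) applies, choose a minimal replaceable set $K$ with $|K|\le t$ and replace it as in Definition 2.

Steps (S1) and (S2) make up the sequential strengthening of [3].

**Theorem 2** *Starting from any formulation with $m$ inequality constraints, every sequence of steps (S1)–(S3) has length at most $m(\dim R+2)$. When no step applies, the formulation is strengthened and $t$-optimal.*

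In particular, sequential strengthening alone reaches a 2-optimal formulation within this many steps, in whatever order they are taken. The proof uses the familiar fact that maximal lifting raises the dimension of a face (see [15]). Lemma 3 extends this fact to simultaneous replacements.

## 3 Finding a replacement

The equation $s_K=Wg$ is bilinear in the unknowns $W$ and $g$. This raises two questions about a strengthened formulation.

(a) For which sizes of $K$ can $W$ be determined in advance, so that only a linear problem remains?

(b) At which size does the problem become hard?

Section 3.1 handles up to four constraints, and Section 3.2 shows that the problem is hard for five.

### 3.1 Replacing three or four constraints

Here $R$ is a rational polyhedron. It is given either by inequalities, or by an oracle for linear optimization together with a bound $\varphi$ on the encoding length of each inequality in some description of $R$. In the second case $\varphi$ counts towards the input size, and an oracle call counts as one operation. For $R=Conv(P_I)$, the oracle is a MILP solver.

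**Theorem 3** *Let a strengthened formulation with rational data be given, with $R$ as above. For $t\in\{3,4\}$, one can decide in polynomial time whether the formulation is $t$-optimal, and construct a replacement if it is not. The new coefficients are rational for $t=3$. For $t=4$ they lie in $\mathbb Q(\sqrt\Delta)$ for some rational $\Delta\ge0$.*

The algorithm computes a short list of candidates for $W$ from the certificates. Number the constraints of $K$ as $1,\dots,|K|$, and define

$$V_{lk}:=s_l(v^k),\qquad k,l\in K.$$

The matrix $V$ has zero diagonal and positive entries elsewhere. Its leading $3\times3$ submatrix $V'$ is invertible, because $\det V'=V_{12}V_{23}V_{31}+V_{13}V_{32}V_{21}>0$. The *candidates* are the following matrices.

(A) For $|K|\in\{3,4\}$, the matrix $W=V$.

(B) For $|K|=4$ and each choice of the constraint numbered 4, the matrix

$$W=\begin{pmatrix}I_3&(V_{14},V_{24},V_{34})^T\\ (V_{41},V_{42},V_{43})(V')^{-1}&0\end{pmatrix},$$

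provided it is nonnegative.

(C) For $|K|=4$, take each of the three ways to arrange $K$ on a cycle. Number $K$ along the cycle and read indices modulo 4. Every positive solution $r$ of

$$V_{i,i+2}=V_{i,i+1}\,r_i+\frac{V_{i,i+3}}{r_{i+1}},\qquad i=1,\dots,4,\tag{2}$$

gives a candidate whose nonzero entries are $W_{ii}=V_{i,i+1}$ and $W_{i,i+1}=V_{i,i+3}/r_{i+1}$.

**Proposition 1** *Assume the formulation is strengthened, $|K|\in\{3,4\}$, and no proper subset of $K$ is replaceable.*

*(i) Every replacement matrix for $K$ is a candidate, up to permutation and positive scaling of its columns. Hence $K$ is replaceable if and only if $Wg=s_K$ has a valid solution $g$ for some candidate $W$.*

*(ii) System (2) has at most two positive solutions. There is thus one candidate if $|K|=3$, and there are at most eleven if $|K|=4$.*

For three constraints the test is especially simple: $K$ is replaceable if and only if the three functions $V^{-1}s_K$ are valid. This takes three linear minimizations over $R$.

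### 3.2 Replacing five or more constraints

**Theorem 4** *Fix $t\ge5$. Given a strengthened formulation with rational data and a rational inequality description of $R$, it is NP-complete to decide whether some set of at most $t$ constraints is replaceable. The problem remains NP-hard for pure integer programs with $R=Conv(P_I)$, under the promise that either a specified set of five constraints is replaceable or no set of any size is replaceable.*

In these instances the integer hull is part of the input, so the integer program and all its strengthening problems are solvable in polynomial time.

The reduction has three parts. The first turns a cone into an integer program.

**Lemma 4** *Let $R_0=\{x:Bx\ge0\}$, where $B$ is rational and $Bx>0$ has a solution. Let $s_1,\dots,s_t$, $t\geq 2$, be linearly independent rational linear functions that are nonnegative on $R_0$. Suppose that for each $k$ some point of $R_0$ has $s_k=0$ and $s_l>0$ for all $l\ne k$. Consider the formulation*

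$$s_k(x)\ge0\ \ (1\le k\le t),\qquad Bx+y\ge0,\qquad Bx+\mathbf 1-y\ge0,\qquad x,y\text{ integer},\tag{3}$$

*and let $R$ be its integer hull.*

*(i) $R=\{(x,y):Bx\ge0,\ -Bx\le y\le\mathbf 1+Bx\}$, and (3) is strengthened.*

*(ii) Every minimal replaceable set $K$ is contained in $\{1,\dots,t\}$. The functions in a replacement of $K$ are linearly independent, lie in the span of $s_K$, and are nonnegative on $R_0$.*

The second part encodes satisfiability as the question of whether a polygon touches a parabola. This idea is due to Pardalos and Vavasis [16] and Matsui [14]. We use a version with small coefficients.

Take a 3-SAT formula with $\nu$ variables and three literals per clause. Let $Q$ be the polyhedron defined by $z\in[0,1]^\nu$, the usual clause inequalities (the literals of a clause sum to at least 1), $\xi_0=\zeta_0=0$, and, for $i=1,\dots,\nu$,

$$4\xi_i=\xi_{i-1}+z_i,\qquad16\zeta_i=\zeta_{i-1}+2p_i+z_i,\qquad0\le p_i\le1,\qquad3p_i\ge3\xi_{i-1}+z_i-1.$$

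Let $\Pi$ be the projection of $Q$ onto $(\xi_\nu,\zeta_\nu)$.

**Lemma 5** *$Q$ is a nonempty polytope in the nonnegative orthant, and $\Pi\subseteq[0,\frac13]\times[0,\frac15]$. The formula is satisfiable if and only if $\zeta=\xi^2$ for some $(\xi,\zeta)\in\Pi$.*

The third part consists of five constraints whose replacement forces a point onto the parabola. In $\mathbb R^5$, let

$$e^1=(1,0,0,0,0),\quad e^2=(1,0,1,0,0),\quad e^3=(0,1,0,0,0),\quad e^4=(0,1,0,1,0),$$

$$h=(0,0,0,0,1),\qquad d(\xi,\zeta)=(0,0,3+\xi,3-\xi,9-\zeta).$$

Define the cones

$$L_j:=Cone\{e^j+h,\ e^j-h\}\ \ (1\le j\le4),\qquad L_5:=Cone\{d(\xi,\zeta):(\xi,\zeta)\in\Pi\},$$

and put $C:=L_1+\dots+L_5$. The five constraints are $s_k(x):=(c^k)^Tx\ge0$, with $c^k$ as in Table 1. The points $v^k$ and the sets $T_k$ are used in the proof.

| $k$ | $c^k$ | $v^k$ | $T_k$ |
|---|---|---|---|
| 1 | $(1,1,0,0,0)$ | $(0,0,1,1,0)$ | $\{1,3\}$ |
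| 2 | $(1,1,0,1,0)$ | $(0,1,3,-1,0)$ | $\{1,4\}$ |
| 3 | $(1,1,1,0,0)$ | $(1,0,-1,3,0)$ | $\{2,3\}$ |
| 4 | $(3,0,3,1,3)$ | $(0,1,0,0,0)$ | $\{1,2,5\}$ |
| 5 | $(0,3,1,3,3)$ | $(1,0,0,0,0)$ | $\{3,4,5\}$ |

Table 1: The five constraints of the reduction

The sets $T_k$ form a fully indecomposable pattern in which two rows share at most one column. Richman and Schneider [18] used patterns of this kind to obtain prime matrices.

**Proposition 2** *One can construct in polynomial time a cone $R_0$, in the variables $x\in\mathbb R^5$ and further variables $x'$, such that $R_0$ and $s_1,\dots,s_5$ satisfy the assumptions of Lemma 4 and the following holds for the formulation (3).*

*(i) If $\Pi$ meets the parabola $\zeta=\xi^2$, then $\{1,\dots,5\}$ is replaceable.*

*(ii) If any set is replaceable, then $\Pi$ meets this parabola.*

Lemma 5 and Proposition 2 give the hardness in Theorem 4. Membership in NP is shown at the end of the appendix.

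## 4 Two examples

### 4.1 Every level from three onwards is stronger than the previous one

For $t\ge3$, with indices modulo $t$, consider

$$\sum_{j=1}^tx_j=1,\qquad x_k+2x_{k+1}\ge0\ \ (1\le k\le t),\qquad x\in\mathbb Z^t.$$

The solutions are the unit vectors. Indeed, $x_k<0$ implies $x_{k-1}\ge2|x_k|$ and $x_{k+1}\ge1$. Each negative entry and its predecessor therefore contribute at least 1 to the sum, so there is at most one negative entry. If there were one, its successor would raise the sum to at least 2.

Let $R=Conv(P_I)$ be the unit simplex. Every affine function on $A$ is a unique linear form, and it is valid exactly when its coefficients are nonnegative. The supports $\{k,k+1\}$ of the constraints are pairwise incomparable, so the formulation is strengthened. By Lemma 2, the system $g_j=x_j$ replaces all $t$ constraints, and the result is the integer hull.

Now let $K$ be a minimal replaceable set. By Lemma 3, each new function occurs in two constraints, and so it involves at most one variable. A nonempty proper subset $K$ of the constraints involves more than $|K|$ variables. Hence $K$ contains all $t$ constraints. The formulation is therefore $(t-1)$-optimal but not $t$-optimal.

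### 4.2 Four constraints that have only irrational replacements

Irrational solutions are known to occur in nested polytope problems (Chistikov et al. [6]). We show that the square root in Theorem 3 is also unavoidable. Let

$$V=\begin{pmatrix}0&1&3&1\\1&0&1&3\\3&1&0&1\\1&3&1&0\end{pmatrix},\qquad\bar x=(1,2,1,2)^T.$$

The matrix $V$ is invertible, with eigenvalues $5,1,-3,-3$. Let $R_0$ be the cone generated by $\bar x$ and the columns $v^1,\dots,v^4$ of $V$. Apply Lemma 4 with $s_k=x_k$. The points $(v^k,\frac12\mathbf 1)$ are certificates, and we examine the candidates they give.

1. We have $(V')^{-1}(1,3,1)^T=(\frac32,-\frac72,\frac32)^T$. Thus the test for $\{1,2,3\}$ fails at $v^4$, and the matrix in (B) has a negative entry. By cyclic symmetry, no triple is replaceable and there is no candidate of type (B).

2. Candidate (A) for $\{1,2,3,4\}$ fails, because $V^{-1}\bar x=\frac15(-1,4,-1,4)^T$.

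3. In the two cyclic arrangements other than $(1,2,3,4)$, the left side of (2) is always 1. This would force both $r_i<1$ and $r_{i+1}>1$ for all $i$, which is impossible.

4. In the arrangement $(1,2,3,4)$, system (2) reads $r_i+1/r_{i+1}=3$. It has the two constant solutions $r_i=(3\pm\sqrt5)/2$, and by Proposition 1(ii) no other positive solution.

Take the larger solution and put $\rho:=1/r_i<\frac12$. Then $W_{ii}=1$ and $W_{i,i+1}=\rho$. We have $V=WG$, where the nonzero entries of $G$ are $G_{i,i+1}=1$ and $G_{i,i+2}=r_i$. Also,

$$W^{-1}\bar x=\frac1{1-\rho^2}(1-2\rho,\ 2-\rho,\ 1-2\rho,\ 2-\rho)^T>0.$$

So $g=W^{-1}x$ is valid, and $\{1,2,3,4\}$ is the only replaceable set of at most four constraints. In each of its replacements, suitably numbered, $g_i(v^{i+2})/g_i(v^{i+1})=r_i$ is irrational. None of the new inequalities can be scaled to have rational coefficients.

## 5 Concluding Remarks

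Coefficient strengthening rules out the replacement of any two constraints, and it rules out small changes of all constraints together. With rational data, its certificates also reduce the replacement of three or four constraints to a few linear problems per set. No polynomial test exists for five constraints unless P = NP.

Two questions remain. Theorem 2 counts steps and does not bound the encoding length of the successive formulations, so we do not claim that a 4-optimal formulation can be computed from scratch in polynomial time. Also, the instances in Theorem 4 have unbounded integer variables, and we leave open whether the same threshold holds for 0-1 programs.

## Appendix. Proofs

Write $R$ as the convex hull of finitely many points $x$ plus the cone generated by finitely many directions $y$. Let $\Omega$ be the set of the corresponding vectors $(x,1)$ and $(y,0)$. We extend $f(x)=\alpha^Tx-\beta$ to the linear function $f(x,x_0)=\alpha^Tx-\beta x_0$. Then $f$ is valid if and only if it is nonnegative on $\Omega$. Put $Z(f):=\{\omega\in\Omega:f(\omega)=0\}$. Since $\Omega$ is finite, valid functions $f$ and $f'$ satisfy

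$$f-\varepsilon f'\text{ is valid for some }\varepsilon>0\iff Z(f)\subseteq Z(f').\tag{4}$$

PROOF OF LEMMA 1. Suppose the formulation is strengthened. By (4), $Z(s_k)$ is contained neither in $Z(1)$ nor in any $Z(s_l)$ with $l\ne k$. The sum of the vectors in $Z(s_k)$ therefore has a positive last coordinate, and every $s_l$ with $l\neq k$ is positive on it. Dividing by the last coordinate gives $(v^k,1)$ for a certificate $v^k$.

Conversely, a certificate for $k$ violates $s_k-\varepsilon\ge0$ and $s_k-\varepsilon s_l\ge0$ for every $\varepsilon>0$. The last claim holds because a valid function that is positive somewhere on a face of $R$ is positive on the relative interior of that face. □

PROOF OF THEOREM 1. Suppose the formulation is strengthened. Every term on the right of (1) is valid. Hence $s_k-\mu_k$ and $s_k-u_{kl}s_l$ are valid, which forces $\mu=0$ and $u=0$. Since $s_k\not\equiv0$, the set $S_k$ is nonempty. If $S_l\subseteq S_k$ with $l\ne k$, then $W_{kj}-\varepsilon W_{lj}\ge0$ for all $j$ and some $\varepsilon>0$. This makes $s_k-\varepsilon s_l$ valid, a contradiction.

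If the formulation is not strengthened, some function $g_1=s_k-\varepsilon$ or $g_1=s_k-\varepsilon s_l$ is valid. For $K=\{k\}$ this gives a solution of (1) that violates (i). □

Evaluating row $k$ of $s_K=Wg$ at a certificate $v^k$ gives a relation that we use repeatedly:

$$W_{kj}>0\ \Longrightarrow\ g_j(v^k)=0.\tag{5}$$

PROOF OF COROLLARY 1. If $q=|K|\le2$, Theorem 1(ii) forces the supports to be distinct singletons. The functions $g_j$ are then positive multiples of the $s_k$, $k\in K$, so $P(K,g)=P$. This proves (i).

Sperner's theorem [20] states that a family of pairwise incomparable subsets of a $q$-set has at most $\binom q{\lfloor q/2\rfloor}$ members. This proves (ii).

In (iii), $W$ is diagonal by (5), and it has no zero row. The condition $g_k(v^l)>0$ holds whenever the coefficients of $g_k$ are close enough to those of $s_k$. □

PROOF OF LEMMA 2. Clearly $P(K,g)\subseteq P$, with equality if $W$ is monomial.

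Suppose $P(K,g)=P$, and let $k\in K$. Near $v^k$, the set $P$ coincides with the half-space $s_k\ge0$ of $A$, and $v^k$ lies on its boundary. The constraints outside $K$ are slack at $v^k$. Hence some $g_j\not\equiv0$ vanishes at $v^k$. Being nonnegative on $P$, this $g_j$ is a positive multiple of $s_k$. Different $k$ give different $j$. After permuting and scaling we therefore have $g=s_K$, and (5) shows that $W$ is diagonal. It has no zero row, so it is monomial.

The last statement now follows from Theorem 1(i). □

PROOF OF LEMMA 3. By Corollary 1, $|K|\ge3$. Suppose $S_k=\{j\}$. By Theorem 1(ii), no other support contains $j$. Deleting row $k$ and column $j$ then leaves a replacement matrix for $K\setminus\{k\}$, contrary to minimality. So every row has at least two positive entries.

Let $K'$ be a nonempty proper subset of $K$, and put $S(K'):=\bigcup_{k\in K'}S_k$. If $|S(K')|\le|K'|$, the rows in $K'$ and any $|K'|$ columns that include $S(K')$ form a replacement matrix for $K'$. Hence $|S(K')|>|K'|$.

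In particular, $S(K\setminus\{k\})$ contains all columns for every $k$, so every column has at least two positive entries. Hall's marriage theorem gives $\pi$. □

PROOF OF THEOREM 2. The rank of $Z(f)$ lies between $0$ and $\dim R+1$. If $Z(f)\subsetneq Z(f')$, then $Z(f')$ has larger rank, because $f$ vanishes on the span of $Z(f)$ but not on all of $Z(f')$. Define

$$\Psi:=\sum_{k\in M^\ge}\bigl(\dim R+2-\operatorname{rank}Z(s_k)\bigr).$$

This is a nonnegative integer, and initially $\Psi\le m(\dim R+2)$. We show that each step decreases it.

Step (S1) removes a positive term.

In step (S2), (4) gives $Z(s_k)\subseteq Z(f)$, so $Z(s_k)\subseteq Z(s_k-wf)$. Since $w$ is maximal, (4) also gives $\omega\in Z(s_k-wf)$ with $f(\omega)>0$. Then $s_k(\omega)=wf(\omega)>0$, so the inclusion is strict.

In step (S3), write $s_K=Wg$ and take $\pi$ from Lemma 3. For each $k\in K$ we have $Z(s_k)\subseteq Z(g_{\pi(k)})$. Column $\pi(k)$ has a positive entry in another row $l$, so $Z(s_l)\subseteq Z(g_{\pi(k)})$ as well. By (4), $Z(s_l)\not\subseteq Z(s_k)$. Hence $Z(s_k)\subsetneq Z(g_{\pi(k)})$.

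If (S1) does not apply, no surplus vanishes on $R$, and all suprema in (S2) are finite. If (S2) does not apply either, they are all zero and the formulation is strengthened. Every replaceable set contains a minimal one, so the formulation is $t$-optimal when (S3) also fails to apply. □

PROOF OF PROPOSITION 1. Let $W$ be a replacement matrix, with $s_K=Wg$, and put $G_{jk}:=g_j(v^k)\ge0$. Then $V=WG$, and by (5), $G_{jk}=0$ whenever $j\in S_k$. We may scale a column of $W$ if we scale the corresponding $g_j$ inversely.

We first list the possible supports. They are pairwise incomparable, and by Lemma 3 each has at least two elements. For $|K|=3$ they are the three pairs. For $|K|=4$ they are pairs or triples, and a pair in the family must contain the element missed by each triple in the family. Two triples thus allow only one pair, and three triples allow none. The number of triples is therefore 4, 1 or 0. With no triple, each column lies in exactly two pairs by Lemma 3, so the pairs form a cycle. After renumbering, three cases remain.

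(A) $S_k=K\setminus\{k\}$ for all $k$. Then $G$ is diagonal. Its diagonal is positive because $V$ has no zero column. After scaling, $G=I$ and $W=V$.

(B) $S_4=\{1,2,3\}$ and $S_i=\{i,4\}$ for $i\le3$. Then $G_{i4}=G_{4i}=0$ for $i\le3$, and $V_{i4}=W_{i4}G_{44}$ shows that $G_{44}>0$. Scale so that $G_{44}=1$ and $W_{ii}=1$ for $i\le3$. This gives $W_{i4}=V_{i4}$ and $G_{ik}=V_{ik}$ for $i,k\le3$. The last row of $V=WG$ becomes $(V_{41},V_{42},V_{43})=(W_{41},W_{42},W_{43})V'$. So $W$ is of type (B).

(C) $S_i=\{i,i+1\}$ for all $i$. Then $G_{ii}=G_{i,i+3}=0$, and $V_{i,i+1}=W_{ii}G_{i,i+1}$ shows that $G_{i,i+1}>0$. Scale so that $G_{i,i+1}=1$, and put $r_i:=G_{i,i+2}$. The equation $V=WG$ now reads

$$V_{i,i+1}=W_{ii},\qquad V_{i,i+2}=W_{ii}r_i+W_{i,i+1},\qquad V_{i,i+3}=W_{i,i+1}r_{i+1}.\tag{6}$$

Hence $r$ is a positive solution of (2), and $W$ is of type (C).

No candidate is monomial, so (i) follows from Lemma 2.

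For (ii), write (2) as $r_{i+1}=\phi_i(r_i)$, where

$$\phi_i(\tau):=\frac{V_{i,i+3}}{V_{i,i+2}-V_{i,i+1}\tau}.$$

A solution is determined by $r_1$, which is a fixed point of the fractional linear map $\Phi:=\phi_4\circ\phi_3\circ\phi_2\circ\phi_1$. Suppose a positive solution $r$ exists. Then $\phi_i$ is positive and increasing on $[0,r_i]$, so it maps this interval into $(0,r_{i+1}]$. It follows that $\Phi(0)>0$, and $\Phi$ is not the identity. Its fixed points are therefore roots of a nonzero polynomial of degree at most two. For $|K|=4$ this leaves at most $1+4+3\cdot2=11$ candidates. □

PROOF OF THEOREM 3. We use the following facts from [11, Chapter 6] about rational polyhedra with a known bound on the encoding length of their inequalities. They are generated by points and directions of polynomial encoding length. Optimization and separation are polynomially equivalent. With either oracle, one can decide emptiness and find a relative interior point in polynomial time.

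In particular, we may take the vectors in $\Omega$ to have polynomial encoding length, and by Lemma 1 we can compute rational certificates. We test all sets of three constraints. If $t=4$ and none is replaceable, we test all sets of four. By Corollary 1, Proposition 1 applies to each set tested. It remains to decide, for each candidate $W$, whether $Wg=s_K$ has a valid solution.

Suppose $W$ is rational, as it always is for three constraints. The coefficient vectors of valid functions form a cone defined by the inequalities $f(\omega)\ge0$, $\omega\in\Omega$. Separation for this cone is linear optimization over $R$. The identity $Wg=s_K$ on $A$ adds explicit linear equations. A rational solution can thus be found, or shown not to exist, in polynomial time.

Suppose $W$ is not rational. Then it is of type (C), and solving the quadratic equation for $r_1$ gives its entries in a field $\mathbb Q(\sqrt\Delta)$, with $\sqrt\Delta$ irrational. We claim that $W$ is invertible. By (6), $V=WG$ for some $G$, and $\operatorname{rank}V\ge3$. If $W$ were singular, $W$ and $V$ would have the same left kernel, spanned by a rational vector $y\ne0$. The equations

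$$y_iV_{i,i+1}+y_{i-1}W_{i-1,i}=0,\qquad i=1,\dots,4,$$

would show that all $y_i$ are nonzero and that all $W_{i-1,i}$ are rational. This proves the claim.

So $g=W^{-1}s_K$, and each $g_j$ has the form $f'+\sqrt\Delta f''$ with rational affine functions $f',f''$ of polynomial encoding length. If $f''(\omega)\ne0$, the sign of $g_j(\omega)$ is decided by comparing $\sqrt\Delta$ with the rational number $\kappa=-f'(\omega)/f''(\omega)$. Both $\kappa$ and the nonzero number $\kappa^2-\Delta$ have polynomial encoding length. Hence $|\kappa-\sqrt\Delta|\ge2^{-\ell}$ for a polynomially bounded $\ell$ that does not depend on $\omega$. Replacing $\sqrt\Delta$ by a rational approximation with error below $2^{-\ell}$ changes none of the signs on $\Omega$. One optimization over $R$ then decides whether $g_j$ is valid. □

PROOF OF LEMMA 4. Let $R'$ be the polyhedron displayed in (i), and let $B_i$ denote row $i$ of $B$. An integer solution of (3) has $B_ix\ge\max\{-y_i,y_i-1\}\ge0$. Hence $P_I\subseteq R'\subseteq P$. Moreover,

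$$R'=\{(0,y):0\le y\le\mathbf 1\}+\{(x,y):-Bx\le y\le Bx\}$$

is the sum of an integral polytope and a rational cone. It is therefore the convex hull of its integer points, and $R'=R$. Its projection onto $x$ is $R_0$.

The assumed points of $R_0$, with $y=\frac12\mathbf 1$, are certificates for $s_1,\dots,s_t$. Choose $x^0$ with $Bx^0>0$. As $x^0$ is interior to $R_0$, all $s_k(x^0)$ are positive. Set $y_i=-B_ix^0$ or $y_i=1+B_ix^0$, and set the other entries of $y$ to $\frac12$. This gives certificates for the remaining constraints, and (i) follows from Lemma 1.

Let $k$ be one of these remaining constraints. At its certificate, it is the only tight inequality in the description of $R$. A valid function that vanishes there is consequently a nonnegative multiple of its surplus $s_k$. Suppose $k$ belongs to a minimal replaceable set $K$, with a replacement $s_K=Wg$. By (5), some $g_j$ with $j\in S_k$ is a positive multiple of $s_k$. By Lemma 3 and (5), $g_j$ also vanishes at the certificate of another constraint, where $s_k$ is positive. This contradiction shows that $K\subseteq\{1,\dots,t\}$.

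The functions $s_K$ are linearly independent, so $W$ is invertible and $g=W^{-1}s_K$. This gives the rest of (ii). □

PROOF OF LEMMA 5. By induction, $0\le\xi_i\le\frac13$ and $0\le\zeta_i\le\frac15$. The choice $z_i=\frac12$, $p_i=1$ gives a point of $Q$.

For any point of $Q$, put $\sigma_i:=z_i\xi_{i-1}-p_i$. The two lower bounds on $p_i$ give

$$\sigma_i\le z_i\xi_{i-1},\qquad\sigma_i\le(1-z_i)(\tfrac13-\xi_{i-1}).$$

Adding these with weights $1-z_i$ and $z_i$ yields $\sigma_i\le\frac13z_i(1-z_i)$. Therefore

$$16(\zeta_i-\xi_i^2)=(\zeta_{i-1}-\xi_{i-1}^2)-2\sigma_i+z_i(1-z_i)\ \ge\ (\zeta_{i-1}-\xi_{i-1}^2)+\tfrac13z_i(1-z_i).$$

So $\zeta_\nu=\xi_\nu^2$ forces $z$ to be binary, and $z$ is then a satisfying assignment. Conversely, for a satisfying assignment the choice $p_i=z_i\xi_{i-1}$ is feasible and gives $\zeta_i=\xi_i^2$ for all $i$. □

PROOF OF PROPOSITION 2. We first construct $R_0$. Adding slack variables, write $Q$ as $\{w\ge0:Hw=b\}$. As $Q$ is nonempty and bounded, the system $Hw=w_0b$, $(w,w_0)\ge0$, describes the cone generated by $Q\times\{1\}$. The cone $L_5$ is a linear image of this cone. With eight more multipliers for the vectors $e^j\pm h$, we obtain integer matrices $D$ and $E$ of polynomial size such that

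$$C=\{D\lambda:\lambda\ge0,\ E\lambda=0\}.$$

For every such $\lambda\ne0$, the first four coordinates of $D\lambda$ have a positive sum. Define

$$R_0:=\{(x,x'):D^Tx+E^Tx'\ge0\}.$$

By Gordan's theorem, these inequalities can all be satisfied strictly. By Farkas' lemma, $c^Tx$ is nonnegative on $R_0$ if and only if $c\in C$. Also by Farkas' lemma, every $x$ with $c^Tx\ge0$ for all $c\in C$ extends to a point of $R_0$.

We next record two properties of Table 1. A nonzero vector of $L_j$, $j\le4$, is a positive multiple of $e^j+\theta h$ with $|\theta|\le1$. A nonzero vector of $L_5$ is a positive multiple of some $d=d(\xi,\zeta)=(0,0,\gamma,\delta,\eta)$ with $(\xi,\zeta)\in\Pi$. By Lemma 5,

$$\gamma+\delta=6,\qquad\tfrac83\le\delta\le\gamma\le\tfrac{10}3,\qquad8\le\eta\le9.$$

All $v^k$ are orthogonal to $h$, and their products with the other vectors are as follows.

| | $e^1$ | $e^2$ | $e^3$ | $e^4$ | $d$ |
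|---|---|---|---|---|---|
| $v^1$ | 0 | 1 | 0 | 1 | $6$ |
| $v^2$ | 0 | 3 | 1 | 0 | $3\gamma-\delta$ |
| $v^3$ | 1 | 0 | 0 | 3 | $3\delta-\gamma$ |
| $v^4$ | 0 | 0 | 1 | 1 | 0 |
| $v^5$ | 1 | 1 | 0 | 0 | 0 |

This proves the first property.

(a) The product with $v^k$ is zero on $L_i$ for $i\in T_k$, and positive on $L_i\setminus\{0\}$ for $i\notin T_k$.

The second property concerns the vectors $c^k$.

(b) The vector $c^k$ is a sum of one vector from each $L_i$, $i\in T_k$, and in every such sum all terms are nonzero.

For $k\le3$ we have $c^1=e^1+e^3$, $c^2=e^1+e^4$ and $c^3=e^2+e^3$. In any representation by vectors $e^i+\theta_ih$, $i\in T_k$, the first two coordinates force both coefficients to be 1. For $k=4,5$ and any $d$ as above, we have

$$c^4=\frac\gamma\delta(e^1+\theta h)+\Bigl(3-\frac\gamma\delta\Bigr)(e^2+\theta h)+\frac1\delta\,d,\qquad\theta:=1-\frac\eta{3\delta},\tag{7}$$

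$$c^5=\frac\delta\gamma(e^3+\theta'h)+\Bigl(3-\frac\delta\gamma\Bigr)(e^4+\theta'h)+\frac1\gamma\,d,\qquad\theta':=1-\frac\eta{3\gamma}.\tag{8}$$

Here $|\theta|,|\theta'|\le1$ and all six coefficients are positive. In any representation of $c^4$ or $c^5$ by $d$ and vectors $e^i+\theta_ih$, $i\in T_k\setminus\{5\}$, the first four coordinates force these same coefficients. This proves (b). We also note that

$$\theta+\theta'=2-\frac{2\eta}{\gamma\delta}=\frac{2(\zeta-\xi^2)}{9-\xi^2}.\tag{9}$$

By (b), each $s_k$ is nonnegative on $R_0$. By (a), each $v^k$ extends to a point of $R_0$. The sets $T_k$ are pairwise incomparable, so (a) and (b) give $s_k(v^k)=0$ and $s_l(v^k)>0$ for $l\ne k$.

The vectors $c^k$ are linearly independent. Indeed, $c^3-c^1$ and $c^2-c^1$ are the third and fourth unit vectors. On coordinates $1,2,5$, the vectors $c^1,c^4,c^5$ restrict to the independent vectors $(1,1,0)$, $(3,0,3)$ and $(0,3,3)$. All assumptions of Lemma 4 are therefore met.

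To prove (i), choose $(\xi,\zeta)\in\Pi$ with $\zeta=\xi^2$. By (9), $\theta'=-\theta$. The vectors

$$f^1=e^1+\theta h,\quad f^2=e^2+\theta h,\quad f^3=e^3-\theta h,\quad f^4=e^4-\theta h,\quad f^5=d$$

belong to $C$, so the functions $(f^j)^Tx$ are valid. We have $c^1=f^1+f^3$, $c^2=f^1+f^4$ and $c^3=f^2+f^3$. Together with (7) and (8), this gives a replacement matrix for $\{1,\dots,5\}$, and Lemma 2 applies.

To prove (ii), take a minimal replaceable set $K$ and a replacement $s_K=Wg$. By Lemma 4, $K\subseteq\{1,\dots,5\}$ and $g_j=(f^j)^Tx$ with $f^j\in C\setminus\{0\}$. Write $f^j$ as a sum of one vector from each of $L_1,\dots,L_5$. If $W_{kj}>0$, then (5) and (a) show that the nonzero terms have indices in $T_k$. By Lemma 3 this happens for at least two rows $k$, and two different sets $T_k$ share at most one element. So there is exactly one nonzero term. Call its index the *type* of $f^j$.

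Row $k$ of $W$ uses only types in $T_k$, and by (b) it uses all of them. There are $|K|$ vectors $f^j$, so

$$\Bigl|\bigcup_{k\in K}T_k\Bigr|\le|K|.$$

We know that $|K|\ge3$. Any three of the sets $T_k$ cover at least four elements. This is clear for $T_1,T_2,T_3$, and it follows from incomparability when $T_4$ or $T_5$ is included. Any four cover all five elements, since each element lies in at least two of the sets. Hence $K=\{1,\dots,5\}$, and each type occurs exactly once.

After renumbering and scaling, $f^j=e^j+\theta_jh$ for $j\le4$, and $f^5=d(\xi,\zeta)$ with $(\xi,\zeta)\in\Pi$. The entries of $W$ are the coefficients determined in the proof of (b). The last coordinates of $c^1,c^2,c^3$ give $\theta_1=\theta_2=-\theta_3=-\theta_4$. The last coordinates of $c^4$ and $c^5$ then give $\theta_1=\theta$ and $\theta_3=\theta'$, with $\theta,\theta'$ as in (7) and (8). Thus $\theta+\theta'=0$, and (9) yields $\zeta=\xi^2$. □

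PROOF OF THEOREM 4. Proposition 2 and Lemma 4 produce, in polynomial time, a strengthened pure integer formulation and a description of its integer hull. By Lemma 5 and Proposition 2, the set $\{1,\dots,5\}$ is replaceable if the formula is satisfiable, and no set is replaceable otherwise. This proves the hardness statements.

It remains to show membership in NP for fixed $t$. By Farkas' lemma, the valid functions are the nonnegative combinations of the constant 1 and the surpluses of the inequalities describing $R$. Substitute such combinations for $g$, and evaluate $Wg=s_K$ on a rational affine basis of $A$. This gives a system

$$F(W)\lambda=\beta,\qquad\lambda\ge0,$$

in which the entries of $F(W)$ are linear in $W$. By Lemma 2 and Theorem 1(ii), $K$ is replaceable exactly when this system is feasible for some $W\ge0$ with two positive entries in one row. A feasible system has a basic solution, which is determined by a nonsingular square submatrix of $F(W)$.

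The witness consists of $K$, the positions of the two entries, and the rows and columns of this submatrix. We must check that some $W$ of the required form makes the submatrix nonsingular and the associated basic solution feasible. By Cramer's rule, this amounts to polynomially many sign conditions on polynomials in the at most $t^2$ entries of $W$. For fixed $t$, these polynomials have polynomial degree and encoding length, and they can be computed by interpolation. The solvability of polynomial sign conditions in a fixed number of real variables can be decided in time polynomial in their number, degree and encoding length [17]. The witness can therefore be verified in polynomial time. □
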